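# The Cost of Opportunistic Power Control in Networked Control Systems over Correlated Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much a sensor loses by being *opportunistic*, that is, by never lowering its delivery rate when the channel improves, for a given estimation error and age of information. We use the continuous-time model of a linear plant with Brownian noise, unquantized packets, a peak power limit and Gauss–Markov Rayleigh fading known at the sensor. The cost is the average estimation error plus a price on power. Let $P$ be the peak delivery rate per coherence time at unit gain. We prove that the worst ratio of the best opportunistic cost to the optimal cost, over all plants and prices, is of order $\log P$ for large $P$. With a fixed number $n\ge2$ of receive antennas it is $\sqrt P$, up to logarithmic factors. An explicit one-parameter threshold policy gives the upper bounds in every dimension. The lower bounds hold, at a suitable price, for plants whose error is dominated by long outages. We also show that opportunistic policies are strictly suboptimal, at all small prices, for every scalar plant of finite cost that decays more slowly than the channel or does not decay.

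## I. Introduction

In a wireless networked control system (NCS), a sensor spends transmit power to keep a remote controller informed of the plant state. Two rules of thumb guide this expenditure. The sensor should transmit when the estimation error is large, and it should transmit when the channel is good. This paper examines the second rule.

Many works study the structure of such policies. In [2], the authors treat i.i.d. fading and find that the sensor stays silent when the error is small or the channel is poor. In [4] and [5], the channel is Markov, and the optimal power is shown to be monotone in the *error* for each channel state. In [6] and [7], monotonicity results are obtained for hidden Markov channels in terms of the sensor's belief. In [8], a simple policy is shown to be within a factor of six of optimal over an error-free link. Closest to this paper, Zhang, Lau and Shi [1] consider Gauss–Markov Rayleigh fading and pass to a continuous-time model. They propose an on-off policy and state that it favors transmission more as the gain grows [1, Remark 3]. None of these works bounds the loss from requiring monotonicity in the gain, and we know of no other work that does.

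The question matters because a correlated gain has two roles. A low gain makes a delivery expensive. It also warns of an outage, and it is valuable to enter an outage with a small error. The second effect can call for transmitting on a poor channel and resting on a good one. Quantifying it raises two difficulties.

- **Challenges due to the unknown optimal policy.** The optimal policy solves a free boundary problem in $d+1$ variables, where $d$ is the plant dimension. A bound that is uniform over plants must be obtained without solving it.
- **Challenges due to the size of the opportunistic class.** A non-monotone optimal policy does not by itself imply a large loss. We must exclude every monotone rule, however it depends on the error and the age.

We handle the first by conditioning on a future outage and bounding how often a causal sensor can have delivered just before it. For the second, we show that a good policy must meet a short deadline in deep fades. Monotonicity then imposes the same deadline at every better gain. This determines the worst-case loss up to constants for the channel of [1]. Receive diversity makes the worst-case loss much larger.

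*Notations:* $\|\mathbf y\|_{\mathbf Q}^2=\mathbf y^T\mathbf Q\mathbf y$ and $x^\pm=\max(\pm x,0)$. The upper time average of a process is
$$\langle X\rangle=\limsup_{N\to\infty}\frac1N\int_0^N\mathbb E X(t)\,dt,$$
and its *lower average* uses $\liminf$. Except in Theorem 4 and its proof, $c$ and $C$ are positive constants that depend only on the number of antennas. They may change from line to line.

## II. System Model

We use the continuous-time model behind the partial differential equation of [1]. The disturbance is Brownian, the sensor knows the current gain, and quantization error is neglected.

### A. Linear Stochastic Plant Model

Between deliveries, the controller predicts the plant state in open loop. The estimation error $\boldsymbol\Delta(t)\in\mathbb R^d$ then obeys
$$d\boldsymbol\Delta=\mathbf F\boldsymbol\Delta\,dt+d\mathbf w,\qquad\boldsymbol\Delta(0)=\mathbf 0,$$
where $\mathbf w$ is a Brownian motion with covariance $\mathbf W$. Each delivery resets $\boldsymbol\Delta$ to zero. The *age* $s(t)$ is the time since the last delivery, or $t$ if there has been none. A *cycle* runs from time zero or a delivery to the next delivery.

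For a weight $\mathbf S\succeq0$, put
$$\boldsymbol\Sigma_\sigma=\int_0^\sigma e^{\mathbf Fr}\mathbf We^{\mathbf F^Tr}dr,\qquad m(\sigma)=\operatorname{Tr}(\mathbf S\boldsymbol\Sigma_\sigma).$$
We assume $m\not\equiv0$. By restricting to the subspace reached by the noise, we may take $\boldsymbol\Sigma_1\succ0$.

### B. Wireless Fading Channel Model

The receiver combines $n\ge1$ independent antennas. The channel of [1] is the case $n=1$. We measure time in units of $1/(2\widetilde a)$, where $\widetilde a$ is the fading speed. Then $\mathbf h(t)\in\mathbb C^n$ is the stationary solution of $d\mathbf h=-\frac12\mathbf h\,dt+d\mathbf z$, where $\mathbf z$ is a standard complex Brownian motion independent of $\mathbf w$. Equivalently, for a standard complex Brownian motion $\mathbf Z$ independent of the past,
$$\mathbf h(t+v)=e^{-v/2}\big(\mathbf h(t)+\mathbf Z(e^v-1)\big).\tag{1}$$
The gain $\alpha=\|\mathbf h\|^2$ is a reversible diffusion with law $\mathrm{Gamma}(n,1)$ and generator
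$$L=\alpha\partial_\alpha^2+(n-\alpha)\partial_\alpha .$$
We derive $L$ from the channel equation of [1]; the coefficients printed in its partial differential equation differ.

As the slot length vanishes, the symbol error model of [1] gives deliveries at a rate proportional to power times gain. We normalize the power so that this rate is $p(t)\alpha(t)$, with $0\le p(t)\le P$. In the notation of [1],
$$P=\frac{p_{max}}{2\widetilde a\,\kappa(R)B_W}.$$

We construct the deliveries as follows. Given the channel, *marks* arrive as a Poisson process of rate $P\alpha(t)$. Each mark carries an independent uniform label in $[0,1]$. A mark is a delivery if its label is at most $p(t)/P$, and is *skipped* otherwise. Skipped marks thus have intensity $(P-p)\alpha$. Let $\mathcal H$ be the $\sigma$-algebra of the whole channel path, the marks and the labels. It is independent of $\mathbf w$.

An *outage* is an interval without marks. Let $u_t(\alpha)$ be the probability of no mark in $(0,t]$ given the initial gain $\alpha$. Let $\bar u(t)$ be its stationary mean, with $\bar u(t)=1$ for $t<0$. Define $b>0$ and $\nu$ by
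$$b^2+b=P,\qquad\nu=nb.$$
The following formula is classical [10].

**Lemma 1 (Outage Probability).** Let $\beta'=P-\beta-\beta^2$ with $\beta(0)=0$, and let $g(t)=\exp(-\int_0^t\beta)$. Then
$$u_t(\alpha)=g(t)^ne^{-\beta(t)\alpha},\qquad\bar u(t)=\Big(\frac{g(t)}{1+\beta(t)}\Big)^n.$$
The function $\beta$ is increasing, concave and at most $b$, and $\beta(t)\ge b/2$ for $t\ge1$. Moreover, $e^{-bt}\le g(t)\le e^{1-bt}$.

*Proof.* The stated $u_t$ is bounded and solves the Feynman–Kac equation $\partial_tu=Lu-P\alpha u$ with $u_0=1$. From $\beta'=(b-\beta)(1+b+\beta)$ we get $0<b-\beta(t)\le be^{-(1+b)t}$. Finally, $\beta''=-(1+2\beta)\beta'<0$. ∎

## III. Problem Formulation

A *policy* $\Omega$ chooses $p(t)\in[0,P]$ predictably from the history of the plant noise, the gain and the deliveries, possibly with independent randomization. For a price $\lambda>0$, its cost is
$$J(\Omega)=\big\langle\|\boldsymbol\Delta\|_{\mathbf S}^2+\lambda p\big\rangle .$$
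Write $\bar e=\langle\|\boldsymbol\Delta\|^2_{\mathbf S}\rangle$ and $\bar p=\langle p\rangle$, so that $\max(\bar e,\lambda\bar p)\le J\le\bar e+\lambda\bar p$. Let $\theta^*$ be the infimum of $J$ over all policies.

**Definition 1 (Opportunistic Policy).** A policy is *opportunistic* if $p(t)=\Omega(\boldsymbol\Delta(t-),s(t-),\alpha(t))$ for a measurable function $\Omega$, and the delivery rate $\alpha\,\Omega(\boldsymbol\Delta,s,\alpha)$ is nondecreasing in $\alpha$. Let $\theta_{\rm opp}$ be the infimum of $J$ over these policies.

The power itself need not increase with the gain. The class therefore contains truncated channel inversion [3], as well as water-filling and gain thresholds. The parameters of these rules may depend arbitrarily on the error and the age. Past gains are excluded because they determine the present gain by continuity, which would make the condition vacuous.

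**Problem 1 (Cost of Opportunism).** Determine
$$\Gamma_n(P)=\sup\ \theta_{\rm opp}/\theta^*,$$
where the supremum is over all $d,\mathbf F,\mathbf W,\mathbf S,\lambda$ with $0<\theta^*<\infty$.

The two roles of the gain are visible in the next lemma. It is a performance difference formula, in the sense of [12], relative to full power. Put
$$M_0=\int_0^\infty e^{-\nu t}m(t)\,dt,\qquad\mathcal E(T)=\int_0^\infty\bar u(\sigma-T)\,dm(\sigma),$$
$$\mathbf A(\alpha)=\int_0^\infty u_t(\alpha)\,e^{\mathbf F^Tt}\mathbf Se^{\mathbf Ft}\,dt .$$

**Lemma 2 (Cost of Skipped Marks).** If $M_0<\infty$, then every policy satisfies
$$J(\Omega)=\mathcal E(0)+\big\langle(P-p)\,\alpha\|\boldsymbol\Delta\|^2_{\mathbf A(\alpha)}+\lambda p\big\rangle.\tag{2}$$
The same formula with $\lambda=0$ gives $\bar e$.

*Proof.* See Appendix A. ∎

Thus the benefit of power is governed by $\alpha\mathbf A(\alpha)$. The first factor increases with the gain, and the second decreases.

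## IV. Performance of Opportunistic Power Control

We first state the answer to Problem 1. We then give the two policies behind it, and finally treat scalar plants at small prices.

**Theorem 1 (Worst-Case Loss).** For $P\le2$ we have $\Gamma_n(P)\le C$. For $P\ge2$,
$$c\log P\le\Gamma_1(P)\le C\log P,$$
$$c\,\frac{\sqrt P}{(\log P)^3}\le\Gamma_n(P)\le C\sqrt P\qquad(n\ge2).$$

*Proof.* The upper bounds are Theorem 2. For large $P$, the lower bounds follow from Theorem 3 and Example 1, since $b\sim\sqrt P$. For bounded $P$ they follow from $\Gamma_n\ge1$. ∎

### A. A Low Complexity Opportunistic Policy

Let $P_1=\min(P,1)$ and $\ell(T)=\log(e+P_1T)$. For $T>0$, define the policy $\Omega_T$ by
$$p=\begin{cases}P,&\text{if }s\ge T,\text{ or if }s\ge T/2\text{ and }\alpha\ge\ell(T)/48,\\0,&\text{otherwise.}\end{cases}$$
It is opportunistic. Like a variance-based trigger [9], it does not read the realized error. Put
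$$\Theta(T)=\mathcal E(T)+\frac{\lambda}{T\ell(T)}.$$

**Theorem 2 (Guarantee for All Plants).** Suppose $\theta^*<\infty$, and let $T$ minimize $\Theta$ to within a factor of two. Then, for every $P>0$,
$$J(\Omega_T)\le\begin{cases}C\log(e+P)\,\theta^*,&n=1,\\ C\sqrt{1+P}\;\theta^*,&n\ge2.\end{cases}$$

*Proof.* See Appendix B. ∎

The design is a one-dimensional search, and the plant enters only through the scalar function $m$. The constants do not depend on the dimension or on the stability of the plant.

### B. A Band Policy That Beats Every Opportunistic Policy

Call a plant *outage-dominated* if
$$m(2)\le M_0<\infty.\tag{3}$$
For large $P$, this says that rare outages lasting several coherence times produce most of the error at full power.

Let $\delta=(\log P)^2/b$, and define $\Omega_{\rm band}$ by
$$p=\begin{cases}P,&\text{if }s\ge1,\text{ or if }\ \frac{\delta-s}{6}\le\alpha\le2ns-\delta,\\0,&\text{otherwise.}\end{cases}$$
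This policy transmits in a band of low gains that widens with the age. Until age one, it is silent when the gain is above the band.

**Theorem 3 (Loss for Outage-Dominated Plants).** There is $P_0=P_0(n)$ such that the following holds for $P\ge P_0$. For every plant satisfying (3), at the price $\lambda=PM_0e^{\nu\delta}$,
$$J(\Omega_{\rm band})\le\frac{C\lambda}{\delta},\qquad\theta_{\rm opp}\ge\frac{c\lambda\log P}{\delta}\qquad(n=1),$$
$$J(\Omega_{\rm band})\le C\lambda\log P,\qquad\theta_{\rm opp}\ge\frac{c\lambda}{\delta}\qquad(n\ge2).$$

*Proof.* See Appendix C. ∎

**Remark 1 (Effect of Diversity).** The orders can be understood as follows. A delivery at gain $\alpha$ costs energy $1/\alpha$. The band policy delivers at intervals of order $\alpha+\delta$. An opportunistic policy must deliver at intervals of order $\delta$ at all gains above $\delta$. Their powers are therefore of the orders
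$$\int_\delta^1\frac{\alpha^{n-1}}{\alpha^2}\,d\alpha\qquad\text{and}\qquad\int_\delta^1\frac{\alpha^{n-1}}{\alpha\delta}\,d\alpha .$$
Diversity makes deep fades rare. The band policy gains greatly from this, while the opportunistic policy keeps its short deadline.

### C. Scalar Plants at Small Prices

Opportunism also fails to be exactly optimal for plants far from (3), and for every $P$.

**Theorem 4 (Strict Suboptimality).** Let $d=1$, $\mathbf S=\mathbf W=1$ and $\mathbf F=f$, with $-1<2f<\nu$. Let $\Omega_q$ use power $P$ when $\alpha A(\alpha)\Delta^2\ge\lambda$, and zero power otherwise. There are $c,\lambda_0>0$, depending on $n,P,f$, such that
$$\theta_{\rm opp}\ge J(\Omega_q)+c\lambda^{3/2}\qquad(0<\lambda<\lambda_0).$$

*Proof.* See Appendix D. ∎

The condition $2f<\nu$ is the same as $M_0<\infty$. In the original time units, $2f>-1$ says that the plant pole exceeds $-\widetilde a$. The scalar example of [1], with pole $-3$ and fading parameter of magnitude $5$, satisfies both conditions. We do not claim that its price is below $\lambda_0$.

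## V. Examples

Both examples assume $\nu\ge1$.

**Example 1 (Scalar Plant).** Take $\mathbf S=\mathbf W=1$ and $0<\nu-2f\le\frac12e^{-2\nu}$. Then
$$M_0=\frac1{\nu(\nu-2f)}\ge\frac{2e^{2\nu}}\nu\ge\frac{e^{4f}-1}{2f}=m(2).$$
So the lower bounds of Theorem 1 already hold in dimension one.

**Example 2 (Plants without Unstable Poles).** Take a chain of $d\ge4\nu+1$ integrators, with noise at the input and cost at the output. Then $m(t)$ is proportional to $t^j$ with $j=2d-1\ge8\nu$, and
$$\frac{M_0}{m(2)}=\frac{j!}{2^j\nu^{j+1}}\ge\frac{(4/e)^j}{\nu}>1.$$
The inequality survives small perturbations. Hence (3) also holds for some Hurwitz $\mathbf F$ with positive definite $\mathbf S$ and $\mathbf W$.

These plants depend on $P$, and they are either very close to the stability limit or of high order. Theorem 1 is a worst-case statement. It does not assert an unbounded loss for a fixed plant.

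## VI. Conclusion

In the continuous-time unquantized model, we have shown that opportunistic power control over Gauss–Markov Rayleigh fading loses a worst-case factor of order $\log P$. With receive diversity the factor is $\sqrt P$, up to a gap of $(\log P)^3$ that we leave open. An explicit threshold policy meets the upper bounds for all plants. The lower bounds come from a policy that transmits as a fade approaches and rests while the channel is good.

## Appendix A: Proof of Lemma 2 and a Gaussian Estimate

### A. Proof of Lemma 2

Since $e^{\mathbf Ft}\boldsymbol\Sigma_\sigma e^{\mathbf F^Tt}=\boldsymbol\Sigma_{\sigma+t}-\boldsymbol\Sigma_t$, we have
$$\operatorname{Tr}(\mathbf A(\alpha)\boldsymbol\Sigma_\sigma)=\int_0^\infty u_t(\alpha)\big(m(\sigma+t)-m(t)\big)\,dt.\tag{4}$$
By Lemma 1, $M_0<\infty$ implies that $\mathbf A(0)$ is finite and that $\mathcal E(0)\le e^n\nu M_0$.

Let $v$ be the last mark in $(0,t]$, or zero if there is none. Given $\mathcal H$, the error $\boldsymbol\Delta(t)$ is $e^{\mathbf F(t-v)}\boldsymbol\Delta(v)$ plus an independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma_{t-v})$ vector. Also $\boldsymbol\Delta(v)=\mathbf 0$ unless $v$ is a skipped mark. Summing over skipped marks gives
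$$\mathbb E\|\boldsymbol\Delta(t)\|^2_{\mathbf S}=\int_0^t\bar u\,dm+\int_0^t\mathbb E\Big[(P-p)\,\alpha\,u_{t-v}(\alpha)\,\|e^{\mathbf F(t-v)}\boldsymbol\Delta\|_{\mathbf S}^2\Big]dv,$$
where $p,\alpha,\boldsymbol\Delta$ in the last integrand are evaluated at $v$.

The first term tends to $\mathcal E(0)$. Let $\mathbf A_r$ be the integral defining $\mathbf A$, truncated at time $r$. The integral of the second term over $t\in[0,N]$ is
$$\int_0^N\mathbb E\big[(P-p)\alpha\|\boldsymbol\Delta\|^2_{\mathbf A_{N-v}(\alpha)}\big]dv.$$
Since $\mathbf A_r\preceq\mathbf A$, this gives "$\le$" in (2).

The matrices $\mathbf A_r(0)$ and $\mathbf A(0)$ have the same kernel, namely the unobservable subspace. So $\mathbf A(0)-\mathbf A_r(0)\preceq\epsilon_r\mathbf A_r(0)$ with $\epsilon_r\to0$. Since $\beta$ increases,
$$\mathbf A(\alpha)-\mathbf A_r(\alpha)\preceq e^{-\beta(r)\alpha}\big(\mathbf A(0)-\mathbf A_r(0)\big)\preceq\epsilon_r\mathbf A_r(\alpha).$$
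Discard the times $v>N-r$, and let $N\to\infty$ and then $r\to\infty$. This gives "$\ge$". ∎

### B. Small Errors at Large Ages Are Unlikely

**Lemma 3.** Let $\sigma>0$ and $\mathbf Q\succeq0$ be $\mathcal H$-measurable. For every policy and every $\epsilon>0$,
$$\Pr\big[s(t)\ge\sigma,\ \|\boldsymbol\Delta(t)\|_{\mathbf Q}^2<\epsilon\operatorname{Tr}(\mathbf Q\boldsymbol\Sigma_\sigma)\ \big|\ \mathcal H\big]\le2\sqrt\epsilon .$$

*Proof.*1. We may assume $\sigma\le t$ and $\mu:=\operatorname{Tr}(\mathbf Q\boldsymbol\Sigma_\sigma)>0$.
2. On $\{s(t)\ge\sigma\}$ we have $\boldsymbol\Delta(t)=\mathbf y+\mathbf n$. Here $\mathbf y=e^{\mathbf F\sigma}\boldsymbol\Delta(t-\sigma)$, and given $\mathcal H$ the vector $\mathbf n\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_\sigma)$ is independent of $\mathbf y$.
3. Let $\mu_i$ be the eigenvalues of $\mathbf Q\boldsymbol\Sigma_\sigma$. For fixed $\mathbf y$ and $\rho>0$,
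$$\mathbb Ee^{-\rho\|\mathbf y+\mathbf n\|_{\mathbf Q}^2}\le\prod_i(1+2\rho\mu_i)^{-1/2}\le(2\rho\mu)^{-1/2}.$$
4. Markov's inequality with $\rho=1/(2\epsilon\mu)$ gives the bound $\sqrt{e\epsilon}\le2\sqrt\epsilon$. ∎

We also use Anderson's inequality [11] in the following form. If $\mathbf n$ is a centered Gaussian vector and $\varphi\ge0$ is a nonincreasing function of the norm, then $\mathbb E\varphi(\mathbf n+r\mathbf y)$ is nonincreasing in $r\ge0$.

## Appendix B: Proof of Theorem 2

### A. Cost of $\Omega_T$

We show that, for every $T>0$,
$$J(\Omega_T)\le C\log(e+P)\,\Theta(T)\quad(n=1),\qquad J(\Omega_T)\le C\,\Theta(T)\quad(n\ge2).\tag{5}$$

*1) Error.* The deliveries are $\mathcal H$-measurable, so $\mathbb E\|\boldsymbol\Delta(t)\|^2_{\mathbf S}=\mathbb Em(s(t))$. The event $s(t)\ge T+r$ requires an outage during the last $r$ time units. Hence $\bar e\le\mathcal E(T)$.

*2) Power before age $T$.* Cycles last at least $T/2$, so $\langle p\alpha\rangle\le2/T$. Before age $T$, power is used only when $\alpha\ge K:=\ell(T)/48$. This part of $\bar p$ is at most $96/(T\ell(T))$.

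*3) Energy needed at full power.* The expected energy until a delivery, at full power and from gain $\alpha$, is the nonincreasing function $\xi(\alpha)=P\int_0^\infty u_t(\alpha)\,dt$. Let $\bar\xi$ be its stationary mean. While $\beta\le b/2$ we have $\beta'\ge P/2$. So Lemma 1 gives
$$\bar\xi\le2\int_0^{b/2}\frac{dx}{(1+x)^n}+\frac{P}{1+b/2}\cdot\frac eb .$$
This is at most $C\log(e+P)$ for $n=1$, and at most $C$ for $n\ge2$.

Let $\mathsf P_t$ be the transition semigroup of $\alpha$. Increasing the variance of an isotropic Gaussian in $\mathbb C^n$ by a factor of at most two reduces its density by a factor of at most $2^n$. By (1) and Anderson's inequality,
$$\mathsf P_T\xi\le2^n\mathsf P_{T+v}\xi\quad(0\le v\le T),\qquad\mathsf P_1\xi\le2^n\bar\xi.\tag{6}$$

*4) Power after age $T$.* Consider a cycle starting at time $\sigma$. By (6), its expected energy after age $T$ is at most
$$\mathbb E\,\xi(\alpha(\sigma+T))\le\frac{2^{n+1}}T\,\mathbb E\int_{\sigma+T}^{\sigma+3T/2}\xi(\alpha(v))\,dv .$$
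These intervals are disjoint for different cycles. So this part of $\bar p$ is at most $C\bar\xi/T$, which proves (5) when $\ell(T)\le48$.

Suppose $\ell(T)>48$, so that $K>1$. Divide the ages in $[T/2,T-1]$ into at least $T/5$ blocks of length two. Whatever the past, each block has the following properties.

- The gain at its midpoint exceeds $12K$ with probability at least $e^{-24K}$, by (1) and Anderson's inequality.
- The gain then stays above $K$ for one time unit with probability at least $c$, by (1).
- A mark then occurs with probability at least $P_1/2$.

A cycle therefore reaches age $T-1$ with probability at most $\exp(-cP_1Te^{-\ell(T)/2})\le C/\ell(T)$. If it does, its expected energy after age $T$ is at most $2^n\bar\xi$, by (6). This part of $\bar p$ is thus at most $C\bar\xi/(T\ell(T))$, and (5) follows.

### B. Lower Bound for an Arbitrary Policy

Fix a policy of finite cost and a number $\hat p>\bar p$. Choose $T$ with $T\ell(T)\hat p=c_0$, where $c_0$ is a small constant fixed below.

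*1) Reduction to ages.* Put $q_t(\sigma)=\Pr[s(t)<\sigma\mid\mathcal H]$, which is nondecreasing in $\sigma$. Let $\Pi(\sigma)$ be the lower average of the indicator of $\{q_t(\sigma)\le1/2\}$. On this event, Lemma 3 with $\epsilon=1/64$ gives
$$\mathbb E\big[\|\boldsymbol\Delta(t)\|^2_{\mathbf S}\mid\mathcal H\big]\ge m(\sigma)/256.$$
Take the supremum over such $\sigma$, take expectations, and apply Fatou's lemma. This yields
$$\int_0^\infty\Pi(\sigma)\,dm(\sigma)\le256\,\bar e.\tag{7}$$

*2) Deliveries before an outage.* For $t\ge T$, let $D_t$ be the event of a delivery in $(t-T,t]$. Let $O_{t,r}$ be the event of no mark in $(t,t+r]$. Assume that $n=1$ or $r=0$. We claim that
$$\Pr[D_t\mid O_{t,r}]\le\frac18+C\ell(T)\int_{t-T}^t\mathbb Ep(v)\,dv.\tag{8}$$

By Lemma 1, conditioning on $O_{t,r}$ multiplies the law of the history up to $t$ by
$$\Lambda=(1+\beta(r))^ne^{-\beta(r)\alpha(t)}.$$
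This is $1$ when $r=0$. For $n=1$ and $v\le t$, (1) shows that the conditional mean of $\Lambda$ given the history up to $v$ is
$$\Lambda_v=(1+\beta_v)e^{-\beta_v\alpha(v)}$$
for a deterministic $\beta_v\ge0$. In both cases $\alpha(v)\Lambda_v\le\alpha(v)+1$. So, under the conditioning, the expected number of deliveries in $(t-T,t]$ at gains at most $K'$ is at most
$$(K'+1)\int_{t-T}^t\mathbb Ep(v)\,dv.$$

It remains to bound the conditional probability of a mark at a gain above $K'$.

- If $P\le1$, the expected number of such marks is at most $CPTe^{-K'/2}$. Indeed, the conditioned marginals of $\alpha$ are stochastically below the stationary law.
- If $P>1$, reverse time at $t$. The gain is then the same diffusion, started from a law stochastically below the stationary one. We have $Le^{\alpha/2}=(n/2-\alpha/4)e^{\alpha/2}\le C$. Optional stopping bounds the probability of reaching $K'$ within time $T$ by $C(1+T)e^{-K'/2}$.

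Taking $K'=C\ell(T)$ with $C$ large proves (8).

Now fix $c_0$ so that the upper time average of the right side of (8) is at most $1/4$. On $O_{t,r}\in\mathcal H$ we have
$$q_{t+r}(T+r)=q_t(T)=\Pr[D_t\mid\mathcal H].$$
Markov's inequality gives
$$\Pi(T+r)\ge\bar u(r)/2\qquad(n=1\text{ or }r=0).\tag{9}$$

*3) The case $n=1$.* By (7), (9) and the monotonicity of $\Pi$, we have $\mathcal E(T)\le512\,\bar e$. Thus $\Theta(T)\le512\,\bar e+\lambda\hat p/c_0$. Letting $\hat p\downarrow\bar p$ and optimizing over policies gives $\inf\Theta\le C\theta^*$.

*4) The case $n\ge2$, $T\ge8$.* By causality, $q_t(T)$ depends only on the channel and the labeled marks up to $t$. Also $\Pr[\alpha(t)>4n]\le1/4$. So (9) with $r=0$ gives
$$\Pi(T+r)\ge\tfrac14u_r(4n)\ge\tfrac14g(r+4)^n\ge\tfrac14\bar u(r+4).$$
The middle step uses that $\beta$ increases. By (7), $\mathcal E(T/2)\le\mathcal E(T-4)\le C\bar e$. Therefore $\Theta(T/2)\le C(\bar e+\lambda\hat p)$.

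*5) The case $n\ge2$, $T<8$.* Put $T'=T/(2+2b)$, so that $bT'\le4$. By (7) and (9), $m(T)\le C\bar e$. Since $\Pi\ge\bar u$ for every policy, also $\mathcal E(0)\le C\bar e$.

For $\sigma\ge2T'$, concavity gives $\beta(\sigma)\le2\beta(\sigma-T')$. Hence $\bar u(\sigma-T')\le(2e^4)^n\bar u(\sigma)$. It follows that
$$\mathcal E(T')\le m(T)+C\mathcal E(0)\le C\bar e,\qquad\Theta(T')\le C\bar e+C(1+b)\lambda\hat p .$$

Cases 4 and 5 give $\inf\Theta\le C(1+b)\theta^*$ for $n\ge2$. Since $b\le\sqrt P$, combining these bounds with (5) proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Throughout, $P$ is large. Put $k=\nu\delta=n(\log P)^2$, so that $\lambda=PM_0e^k$. Let
$$M(\sigma)=\int_0^\infty e^{-\nu t}m(\sigma+t)\,dt=e^{\nu\sigma}\Big(M_0-\int_0^\sigma e^{-\nu t}m(t)\,dt\Big).$$
By (3), $\frac12e^{\nu\sigma}M_0\le M(\sigma)\le e^{\nu\sigma}M_0$ for $\sigma\le2$. Lemma 1 gives
$$e^{-\nu t-b\alpha}\le u_t(\alpha)\le e^{n-\nu t-b\alpha/2}+\mathbf 1\{t\le1\}.$$
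Substituting in (4), we obtain
$$\operatorname{Tr}(\mathbf A(\alpha)\boldsymbol\Sigma_\sigma)\ge\tfrac14M_0e^{\nu\sigma-b\alpha}\qquad(\delta\le\sigma\le2),\tag{10}$$
$$\operatorname{Tr}(\mathbf A(\alpha)\boldsymbol\Sigma_\sigma)\le CM_0\big(e^{\nu\sigma-b\alpha/2}+1\big)\qquad(\sigma\le1).\tag{11}$$

### A. Cost of the Band Policy

*1) Error.* When the policy is silent, $s<1$, and either $2ns<\alpha+\delta$ or $s<\delta$. In both cases $\nu s-b\alpha/2\le k$. The deliveries are $\mathcal H$-measurable, so (2) and (11) give
$$\bar e\le e^n\nu M_0+CPM_0e^k\le C\lambda .$$

*2) Power.* Write $\mathcal L=\partial_s+L$. We apply Dynkin's formula to two bounded functions $V(s,\alpha)$. For each of them it shows that
$$\mathcal LV-p\alpha\big(V(s,\alpha)-V(0,\alpha)\big)$$
has time average zero. Put $r_0=2/\sqrt P\le\delta$ and
$$\psi(\alpha)=1+\frac1{\alpha+r_0}+\frac1{(\alpha+\delta)^2}.$$
We will use
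$$L\frac1{\alpha+r}=\frac{2\alpha}{(\alpha+r)^3}-\frac{n-\alpha}{(\alpha+r)^2}.$$

First take
$$V_1=\frac1{\alpha+\delta}-\frac1{\alpha+\delta+s}+\min(s,1).$$
Then $V_1(0,\alpha)=0$ and $|\mathcal LV_1|\le C\psi$. When the policy transmits, either $2ns\ge\alpha+\delta$, or $s\ge1$ and $\alpha+\delta>1$. In both cases $V_1\ge c/(\alpha+\delta)$. Hence
$$\Big\langle\frac{p\alpha}{\alpha+\delta}\Big\rangle\le C\,\mathbb E\psi.\tag{12}$$

Next take $V_2=1/z$, where $z=\alpha+r_0+\frac12(\delta-s)^+$. Then
$$\mathcal LV_2\le\frac{2\alpha}{z^3}-\frac1{2z^2}+\psi .$$
We claim that
$$\mathcal LV_2-p\alpha V_2\le C\psi-p/200.\tag{13}$$
There are three cases.

- The policy is silent and $\alpha<(\delta-s)/6$. Then $\alpha/z\le1/4$, so $\mathcal LV_2\le\psi$.
- The policy is silent and $\alpha>2ns-\delta$. Then $s\le3\delta/4$ or $\alpha\ge\delta/2$. So $z\ge c(\alpha+\delta)$ and $\mathcal LV_2\le C\psi$.
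- The policy transmits. Then $r_0\le z\le4\alpha+r_0$. Since $2/z^2\le P/2$, the left side of (13) is at most $\psi-P\alpha/(2z)-1/(2z^2)$. If $\alpha\ge r_0$, then $P\alpha/(2z)\ge P/10$. Otherwise $1/(2z^2)\ge P/200$.

Since $V_2(0,\alpha)\le2/(\alpha+\delta)$, Dynkin's formula with (12) and (13) gives $\bar p\le C\,\mathbb E\psi$. Finally, $\mathbb E\psi\le C/\delta$ for $n=1$, and $\mathbb E\psi\le C\log P$ for $n\ge2$. This proves the bounds on $J(\Omega_{\rm band})$.

### B. Every Good Policy Meets a Deadline

Fix an opportunistic policy. We may assume $J\le\lambda P$, since otherwise the claimed lower bounds hold. Call a quantity *negligible* if it is at most $Ce^{-c(\log P)^2}$.

Call a skipped mark *late* if, just before it, $\alpha\le1$ and $s\ge\alpha+3\delta$. For $\alpha\le1$ and $\sigma=\alpha+3\delta$, the trace in (10) is at least $\frac14M_0e^{3k}$. By Lemma 3 with $\epsilon=4e^{-k}$,
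$$\Pr\big[\alpha\le1,\ s\ge\alpha+3\delta,\ \|\boldsymbol\Delta\|^2_{\mathbf A(\alpha)}<M_0e^{2k}\big]\le4e^{-k/2}.$$
By (2), $\langle(P-p)\alpha\|\boldsymbol\Delta\|^2_{\mathbf A(\alpha)}\rangle\le\lambda P=P^2M_0e^k$. The upper average rate of late marks is therefore at most
$$P^2e^{-k}+4Pe^{-k/2},\tag{14}$$
which is negligible.

### C. The Deadline Spreads to Better Gains

We use the following consequence of (1). Let $y\le1/200$, and start from any gain in $[y/3,2y]$. With probability at least $c$, the gain stays within $10\%$ of its starting value for time $6y$. Indeed, it suffices that $\|\mathbf Z\|\le0.01\sqrt y$ up to time $7y$.

Let $\mathbf Y(v)$ be the error started from zero and never reset. Define
$$\zeta=\mathbb E\exp\Big(-\int_0^{6\delta}\delta\,\Omega(\mathbf Y(v),v,\delta)\,dv\Big).$$
This is the probability that a cycle reaches age $6\delta$ when the gain is held at $\delta$.

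Consider a cycle that starts at a delivery, and condition on the past and on the channel path. By Definition 1:

- if $\alpha\le\delta$ during the next $6\delta$ time units, the cycle survives them with probability at least $\zeta$;
- if $\alpha\ge\delta$ during that time, it survives them with probability at most $\zeta$.

This is the only use of monotonicity in the proof.

**Lemma 4.** The number $\zeta$ is negligible.

*Proof.* Call an interval of length $6\delta$ *quiet* if it contains no delivery and $\alpha\in[\delta/3,\delta]$ throughout. Fix $t$.

With probability at least $c\delta^n$, the gain stays in $[0.45\delta,0.66\delta]$ on $[t,t+6\delta]$. On this event, either the interval is quiet or its first delivery occurs at a gain in that range. From a delivery at such a gain, the strong Markov property shows that the next $6\delta$ time units are quiet with probability at least $c\zeta$. Hence $[t,t+12\delta]$ contains a quiet interval with probability at least $c\delta^n\zeta$.

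Every mark in the last $2\delta$ time units of a quiet interval is late. Divide $[t,t+12\delta]$ into twelve cells of length $\delta$. Those last $2\delta$ time units contain a cell. The probability that some cell has $\alpha\ge\delta/3$ throughout and contains no mark is at most $12e^{-P\delta^2/3}$. This is negligible because $P\delta^2\ge(\log P)^4$.

Averaging over $t$ and using (14) shows that $\delta^n\zeta$ is negligible. So is $\zeta$. ∎

Now let $4\delta\le y\le1/200$ and $I_y=[y/2,4y)$. For $t\ge5y$, let $G_t$ be the event that the gain stays in $I_y$ on $[t-5y,t]$. Then $\Pr[G_t]\ge cy^n$. We split $G_t$ according to the age.

1. *$s(t)\ge5y$.* Every mark in $(t-\delta,t]$ is late. The probability that $G_t$ occurs with no such mark is at most $e^{-Py\delta/2}$. By (14), this case has negligible probability on time average.
2. *$6\delta\le s(t)<5y$.* Some delivery in $[t-5y,t]$ is followed by $6\delta$ time units with $\alpha\ge\delta$ and no delivery. The expected number of such deliveries is at most $5nPy\zeta$, which is negligible by Lemma 4.
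3. *$s(t)<6\delta$.* There is a delivery in $(t-6\delta,t]$ at a gain in $I_y$. This has probability at most
$$4y\int_{t-6\delta}^t\mathbb E\big[p\,\mathbf 1\{\alpha\in I_y\}\big]dv.$$

Since $y^n\ge P^{-n}$, the first two cases account for at most half of the lower bound $cy^n$. So the lower average of $p\,\mathbf 1\{\alpha\in I_y\}$ is at least $cy^{n-1}/\delta$.

The intervals $I_y$ are disjoint for $y=8^{-j}$, and at least $c\log P$ of these values lie in $[4\delta,1/200]$. Summing gives $\bar p\ge c(\log P)/\delta$ for $n=1$. The single value $y=1/200$ gives $\bar p\ge c/\delta$ for $n\ge2$. Since $J\ge\lambda\bar p$, the theorem follows. ∎

## Appendix D: Proof of Theorem 4

Here the constants may depend on $n,P,f$, and $o(\cdot)$ refers to $\lambda\to0$.

### A. The Benefit of Power Is Not Monotone

Let $B(\alpha)=\alpha A(\alpha)$. Change variables from $t$ to $x=\beta(t)$. This gives
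$$A(\alpha)=\int_0^be^{-x\alpha}\chi(x)\,dx,\qquad\chi(\beta(t))=\frac{e^{2ft}g(t)^n}{\beta'(t)}.$$
The function $\chi$ is integrable and is smooth near zero, with $\chi(0)=1/P$ and $\chi'(0)=(2f+1)/P^2$. By Watson's lemma,
$$B(\alpha)=\frac1P+\frac{2f+1}{P^2\alpha}+O(\alpha^{-2})\qquad(\alpha\to\infty).$$
Thus $B(\alpha)\ge c\min(\alpha,1)$, and $B$ approaches its limit from above.

Hence there are compact intervals $I_1,I_2\subset(0,\infty)$ of equal positive length, with $I_1$ to the left of $I_2$ and $\min_{I_1}B>\max_{I_2}B$. Choose a nondegenerate compact interval $X\subset(0,\infty)$ such that, for $x\in X$,
$$B(\alpha)x^2-1\ge c\ \text{ on }I_1,\qquad B(\alpha)x^2-1\le-c\ \text{ on }I_2.\tag{15}$$

Put $\phi=B(\alpha)\Delta^2-\lambda$, and let $J_{\rm on}$ be the cost of full power. Then (2) reads
$$J=J_{\rm on}+\langle\mathcal R-P\phi^-\rangle,\qquad\mathcal R=(P-p)\phi^++p\,\phi^-\ge0.\tag{16}$$
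For $\Omega_q$ we have $\mathcal R=0$, so $J(\Omega_q)\le J_{\rm on}$. Full power is opportunistic. We therefore need only consider policies with $J\le J_{\rm on}$.

### B. Comparison with Full Power

Such a policy satisfies $\langle(P-p)B\Delta^2\rangle\le\lambda P$. For small $r$ and $t\ge r$, the probability of a mark in $(t-r,t]$ is at most $nPr$. With Lemma 3, this gives $\Pr[|\Delta(t)|<r]\le C\sqrt r$. Therefore
$$\langle P-p\rangle\le C\sqrt r+P\Pr[B(\alpha)<r]+\lambda P/r^3 .$$
Put $\omega(\alpha)=1+\alpha^{-1/2}$. Taking $r=\lambda^{1/4}$ and using the Cauchy–Schwarz inequality, we get
$$\langle(P-p)\,\alpha\,\omega(\alpha)\rangle=o(1),\tag{17}$$
uniformly over these policies.

Let $\varphi(\Delta,s,\alpha)\ge0$ satisfy
$$\int\varphi\,d\Delta\le C\lambda^{3/2}\omega(\alpha)\quad\text{for all }s,\alpha.\tag{18}$$
Run the policy and full power with the same noise, channel and marks. Their states agree unless the most recent mark was skipped.

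Consider a skipped mark at gain $\alpha$. At a time $r$ later, if there is no further mark, either error has a conditional density at most $m(r)^{-1/2}\le C(1+r^{-1/2})$. By (1),
$$\mathbb E_\alpha\,\omega(\alpha(r))^{3/2}\le C\omega(\alpha)^{3/2}$$
uniformly in $r$. Here we use that a standard complex Gaussian vector $\mathbf n$ satisfies $\mathbb E\|\mathbf y+\sigma\mathbf n\|^{-3/2}\le C\max(\|\mathbf y\|,\sigma)^{-3/2}$.

By Hölder's inequality, the expected integral of $\varphi$ up to the next mark is, in either system, at most
$$C\lambda^{3/2}\omega(\alpha)\int_0^\infty(1+r^{-1/2})\,u_r(0)^{1/3}dr\le C\lambda^{3/2}\omega(\alpha).$$
Sum over skipped marks and use (17). The averages of $\mathbb E\varphi$ over $[0,N]$ under the two policies then differ by $o(\lambda^{3/2})$ for all large $N$.

### C. Completion of the Proof

The function $\phi^-$ satisfies (18), because $\int\phi^-d\Delta=\frac43\lambda^{3/2}B^{-1/2}$. So its long-run averages under $\Omega_q$ and under the given opportunistic policy differ by $o(\lambda^{3/2})$.

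For the opportunistic policy, $\mathcal R$ is a function of $(\Delta,s,\alpha)$. Let $\varphi$ be its restriction to
$$\Delta\in\sqrt\lambda\,X,\qquad s\in[1,2],\qquad\alpha\in I_1\cup I_2 .$$
This function also satisfies (18). Fix $\Delta$ and $s$, and let $p_i$ be the power used at a gain $\alpha_i\in I_i$. Definition 1 gives $\alpha_2p_2\ge\alpha_1p_1$, so $(P-p_1)+p_2\ge c$. By (15), the Lebesgue integral of $\varphi$ is at least $c\lambda^{3/2}$.

Under full power and for $t>2$, the state has a density bounded below on the support of $\varphi$, uniformly in small $\lambda$. Indeed, by reversibility, the age given $\alpha(t)=\alpha$ has density
$$-\partial_su_s(\alpha)=\big(n\beta(s)+\beta'(s)\alpha\big)u_s(\alpha)>0\qquad(s<t).$$
Given the age and the gain, the error is $\mathcal N(0,m(s))$.

By Part B, the lower average of $\mathcal R$ under the opportunistic policy is at least $c\lambda^{3/2}-o(\lambda^{3/2})$. Substituting in (16) proves the theorem. ∎
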